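\documentclass[10pt,a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}
\title{The size of matrix models for monotone and\\ cyclic monotone independent Bernoulli variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterating the tensor model of Collins, Leid and Sakuma gives $q$ monotone independent symmetric Bernoulli variables in dimension $2^q$. We determine how far this size can be reduced when the matrices may be random, the state is arbitrary, and the expected mixed moments need only be correct up to $\ep$. If all moments are prescribed and $\ep\leq 1/2$, the least size is $2^{(q-1)(1-2\ep)/(1-\ep)}$, up to a factor $2$. If moments are prescribed up to a fixed degree $d\geq4$, the norms are at most $K\geq 1$, and $\ep\to0$ with $\ep=q^{-o(1)}$, the least size is $q^{\lfloor d/2\rfloor-2+1/K^2+o(1)}$. The same exponent governs the cyclic monotone moments of degree at most $d+2$ that involve the first variable. In contrast, for fixed $d$ and $\ep>0$, tensor, free and Boolean independent Bernoulli variables have random models whose size does not depend on $q$.
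\end{abstract}

\section{Introduction}

Monotone independence goes back to Muraki \cite{Muraki2001} and Lu \cite{Lu1997}. Among the five natural independences \cite{Muraki2003}, only this one and its mirror image depend on an ordering of the variables. It has a well-known realization on tensor products, which underlies the work of Accardi, Ben Ghorbal and Obata \cite{AGO2004} on comb graphs. Its tracial companion, cyclic monotone independence, was found by Collins, Hasebe and Sakuma \cite{CHS2018}. Collins, Leid and Sakuma \cite{CLS} then showed that one nonrandom model of size $n2^q$, built from
\[
J=\begin{pmatrix}0&1\\1&0\end{pmatrix}\quad\text{and}\quad E_{11}=\begin{pmatrix}1&0\\0&0\end{pmatrix},
\]
carries both independences for a pair of algebras. Arizmendi, Hasebe and Lehner \cite{AHL} gave a tensor model for any number of algebras. Random matrix models for monotone independence appear in \cite{Len,CLS,CDG,BT}, and recently in the work of Gilliers and Jekel \cite{GJ}, which covers mixtures of all five independences.

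These works construct models. Here we ask how small a model can be. For the pair of algebras in \cite{CLS}, linear algebra reduces the factor $2^q$ to $q+1$ (Remark \ref{rem-pair}). The question is more serious once the construction is iterated, which produces the monotone independent Bernoulli variables
\begin{equation}\label{eq-x}
x_j=I_2^{\otimes(j-1)}\otimes J\otimes E_{11}^{\otimes(q-j)},\qquad j=1,\dots,q.
\end{equation}
The size of an exact nonrandom model can be bounded below by counting orthonormal words; Davis \cite{Davis} uses such a count for freeness. Counting fails for random approximate models. Indeed, at fixed degree and error, any number of tensor, free or Boolean independent Bernoulli variables fit in one fixed dimension (Proposition \ref{prop-exch}).

We show that monotone independence has no such models, and we find the optimal size for \eqref{eq-x} in two regimes. When all moments must be correct up to $\ep\leq1/2$, it is
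\[
2^{(q-1)(1-2\ep)/(1-\ep)}
\]
up to a factor $2$, and exactly this number when the exponent is an integer. When the degree is at most a fixed $d\geq4$, the matrices have norm at most $K\in[1,\infty]$, and $\ep\to0$ with $\ep=q^{-o(1)}$, it is
\[
q^{\lfloor d/2\rfloor-2+K^{-2}+o(1)}.
\]
Thus the exponent varies continuously with the permitted norm, although each $x_j$ has norm one. The lower bounds hold for all random matrices and all states, including the partial traces of \cite{CLS}. Nonrandom matrices attain both exponents. We are not aware of earlier lower bounds on the size of approximate models for monotone independence.

The obstruction is that the moment of $x_ix_j^2x_i$ equals $1$ for $i\leq j$ and $0$ for $i>j$. A model therefore stores $i$ in a vector which can later be compared with any $j$. This is the one-way \emph{greater-than} problem, whose quantum communication cost is known to be of order $\log q$ \cite{SV,ATYY}; see also \cite{SH} for the link between communication and the dimension of quantum models. Such a bound only gives an unspecified power of $q$. To obtain the exponents we need asymptotically lossless estimates which add up along a word. Our method of making entropy grow one letter at a time comes from Nayak's work on quantum automata \cite{Nayak}. Our construction in bounded degree uses the hashing of prefixes familiar from protocols for greater-than \cite{Nisan,MNSW}.

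Section \ref{section-2} fixes the notation and proves two entropy inequalities. In Section \ref{section-3} we apply them to moments of all degrees (Theorem \ref{thm-all}), to moments of bounded degree (Theorem \ref{thm-bounded}) and to cyclic monotone moments (Theorem \ref{thm-cyclic}), and we build the matching models. We end with an example, a non-sharp lower bound for other marginal laws, and the comparison with the other independences.

\section{Notation and abstract results}\label{section-2}

We write $[q]=\{1,\dots,q\}$, and $\log$ is the logarithm in base $2$. For a word $w=j_1\cdots j_n$ with letters in $[q]$, we put $w(X)=X_{j_1}\cdots X_{j_n}$ and denote the reversed word by $w^*$. Entries of random matrices are assumed to have finite moments of all orders.

Let $\mu$ be a compactly supported law on $\mathbb{R}$. On $L^2(\mu)$, let $y$ be multiplication by the variable and $\pi$ the projection onto the constant function $1$. The operators
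\begin{equation}\label{eq-y}
y_j=I^{\otimes(j-1)}\otimes y\otimes\pi^{\otimes(q-j)},\qquad j\in[q],
\end{equation}
are \emph{monotone independent with law $\mu$} in the vector state of $1^{\otimes q}$; see \cite{AGO2004,AHL}. Only their joint moments matter here, so the reader may take \eqref{eq-y} as the definition. For $\mu=\frac12(\delta_{-1}+\delta_1)$ we recover \eqref{eq-x}.

\begin{defn}
\begin{enumerate}[\rm(1)]
\item A \emph{model of size $D$} is a random tuple $(X_1,\dots,X_q,\xi)$, where the $X_j\in M_D(\C)$ are Hermitian and $\xi\in\C^D$ is a unit vector. Its moments are $\psi(w)=\E\langle w(X)\xi,\xi\rangle$.
\item Let $y_1,\dots,y_q$ be self-adjoint variables with joint moments $\varphi(w)$. The model is a \emph{$(d,\ep,K)$-model} for them if $\|X_j\|\leq K$ almost surely for all $j$, and $|\psi(w)-\varphi(w)|\leq\ep$ for all words of length at most $d$. We allow $d=\infty$ and $K=\infty$.
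\end{enumerate}
\end{defn}

Every state on $M_D(\C)$ is a mixture of vector states. Since $\xi$ is random, the definition covers arbitrary states, even those depending on the matrices.

For density matrices $\rho,\sigma_1,\dots,\sigma_B\in M_D(\C)$, the entropy and the Holevo quantity are
\[
H(\rho)=-\Tr(\rho\log\rho),\qquad \chi(\sigma_1,\dots,\sigma_B)=H\Big(\frac1B\sum_b\sigma_b\Big)-\frac1B\sum_bH(\sigma_b).
\]
Let $h(s)=-s\log s-(1-s)\log(1-s)$. We use the following standard facts \cite[Chapters 11 and 12]{NC}. The third is Holevo's bound combined with Fano's inequality.
\begin{enumerate}[\rm(E1)]
\item $H$ is invariant under unitary conjugation, and $0\leq H(\rho)\leq\log D$.
\item $\chi$ does not increase when a trace preserving completely positive map is applied to all the $\sigma_b$.
\item Let $F_b\geq0$, $\sum_bF_b\leq1$ and $s=\frac1B\sum_b\Tr(F_b\sigma_b)$. Then $\chi\geq s\log B-1$. If $B=2$ and $F_1+F_2=1$, then $\chi\geq1-h(s)$.
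\end{enumerate}
The series $1-h(\frac{1+c}2)=\frac1{\ln2}\sum_{n\geq1}\frac{c^{2n}}{2n(2n-1)}$ has positive coefficients with sum $1$. Hence
\begin{equation}\label{eq-h}
\tfrac12c^2\leq1-h\big(\tfrac{1+c}2\big)\leq c^2\qquad(-1\leq c\leq1).
\end{equation}
We also note that, for $z,e\geq0$ and $0\leq a\leq1$,
\begin{equation}\label{eq-square}
z\geq a-e\quad\Longrightarrow\quad z^2\geq a^2-2e.
\end{equation}

The first result says that states whose order can be tested carry entropy. Part (2) is Nayak's argument \cite{Nayak} applied to greater-than. Part (1) works in a large base in order to obtain the coefficient $p$.

\begin{thm}\label{thm-order}
Let $L=B^t$ with integers $B\geq2$ and $t\geq0$, and let $p\in\mathbb{R}$, $\beta\geq0$. Let $\sigma_1,\dots,\sigma_L$ be random density matrices and $T_1,\dots,T_L$ random matrices with $0\leq T_j\leq1$. Assume that
\[
\E\,\Tr(T_j\sigma_i)\geq p\quad\text{for }i\leq j,\qquad \E\,\Tr(T_j\sigma_i)\leq\beta\quad\text{for }i>j.
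\]
\begin{enumerate}[\rm(1)]
\item We have $\E\,\chi(\sigma_1,\dots,\sigma_L)\geq\big(p-2B\sqrt\beta-1/\log B\big)\log L$.
\item If $B=2$ and $p\geq\beta$, then $\E\,\chi(\sigma_1,\dots,\sigma_L)\geq\frac12(p-\beta)^2\log L$.
\end{enumerate}
\end{thm}

\begin{proof}
Cut $[L]$ into $B$ equal intervals, cut each of these in the same way, and continue down to points. Let $\sigma_I$ be the average of the $\sigma_i$ over an interval $I$. If $I$ is cut into $I_1<\dots<I_B$, put $\chi_I=\chi(\sigma_{I_1},\dots,\sigma_{I_B})$. The entropies telescope:
\[
\chi(\sigma_1,\dots,\sigma_L)=\sum_{l=0}^{t-1}B^{-l}\sum_{I\text{ of generation }l}\chi_I .
\]
So it suffices to prove, for each $I$, that $\E\chi_I\geq(p-2B\sqrt\beta)\log B-1$ in case (1), and that $\E\chi_I\geq\frac12(p-\beta)^2$ in case (2). With $A_b=T_{\max I_b}$ we have
\[
\E\,\Tr(A_b\sigma_{I_b})\geq p,\qquad\E\,\Tr(A_a\sigma_{I_b})\leq\beta\quad(a<b).
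\]

(1) We perform the tests $A_1,A_2,\dots$ in turn. Put $G_a=(1-A_a)^{1/2}$ and $N_b=A_b^{1/2}G_{b-1}\cdots G_1$. Then
\[
\sum_bN_b^*N_b=1-(G_B\cdots G_1)^*(G_B\cdots G_1)\leq1.
\]
Consider the seminorm $\|Y\|_b=(\E\,\Tr(Y\sigma_{I_b}Y^*))^{1/2}$. It does not increase when $Y$ is multiplied on the left by a contraction. Since $(1-G_a)^2\leq A_a$, we have $\|1-G_a\|_b\leq\sqrt\beta$ for $a<b$. From
\[
1-G_{b-1}\cdots G_1=\sum_{a<b}G_{b-1}\cdots G_{a+1}(1-G_a)
\]
we get $\|N_b\|_b\geq\|A_b^{1/2}\|_b-B\sqrt\beta$. By \eqref{eq-square}, $\|N_b\|_b^2\geq p-2B\sqrt\beta$. Now apply (E3) with $F_b=N_b^*N_b$ and take expectations.

(2) Put $c=\Tr(A_1(\sigma_{I_1}-\sigma_{I_2}))$. With $F_1=A_1$ and $F_2=1-A_1$, (E3) and \eqref{eq-h} give $\chi_I\geq c^2/2$. We conclude by $\E c^2\geq(\E c)^2\geq(p-\beta)^2$.
\end{proof}

The second result measures the entropy created by one symmetry.

\begin{thm}\label{thm-symmetry}
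Let $\rho$ be a density matrix, $U$ a self-adjoint unitary, and $P$ an orthogonal projection with $P\rho=\rho$. Then
\[
H\Big(\frac{\rho+U\rho U}2\Big)\geq H(\rho)+1-\Tr(PU\rho U).
\]
\end{thm}

\begin{proof}
We use the classical decomposition of two subspaces into planes \cite{Halmos}. Choose an orthonormal basis $(f_a)$ of the range of $P$ with $PUf_a=c_af_a$, and put $p_a=\langle\rho f_a,f_a\rangle$. Since $\langle Uf_a,f_b\rangle=c_a\delta_{ab}$, the spaces $\mathrm{span}\{f_a,Uf_a\}$ are mutually orthogonal. Their projections $Q_a$ commute with $U$ and satisfy $Q_aP=f_af_a^*$. Let $Q=1-\sum_aQ_a$ and $\Phi(\sigma)=Q\sigma Q+\sum_aQ_a\sigma Q_a$. Then
\[
\Phi(\rho)=\sum_ap_af_af_a^*,\qquad\Phi(U\rho U)=\sum_ap_a(Uf_a)(Uf_a)^*.
\]
Apart from zeros, both matrices have the eigenvalues $p_a$, and their average has the eigenvalues $p_a(1\pm c_a)/2$. By (E1), (E2) and \eqref{eq-h},
\[
H\Big(\frac{\rho+U\rho U}2\Big)-H(\rho)=\chi(\rho,U\rho U)\geq\sum_ap_a\,h\Big(\frac{1+c_a}2\Big)\geq1-\sum_ap_ac_a^2.
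\]
Finally, $\sum_ap_ac_a^2=\Tr(\rho(PUP)^2)=\Tr(PU\rho U)$.
\end{proof}

\section{Matrix models}\label{section-3}

\subsection{Setup}

Let $q\geq2$ and let $x_1,\dots,x_q$ be as in \eqref{eq-x}. Their moments are $\varphi(w)=\eta^{\otimes q}(w(x))$, where $\eta$ is the upper left entry of a $2\times2$ matrix. We write
\[
D(q,d,\ep,K)=\text{the least size of a $(d,\ep,K)$-model for }x_1,\dots,x_q.
\]
Index the standard basis of $(\C^2)^{\otimes q}$ by the sets $S\subset[q]$ of legs carrying the second basis vector, and put $\max\emptyset=0$. Then $\varphi(w)=\langle w(x)e_\emptyset,e_\emptyset\rangle$ and
\begin{equation}\label{eq-action}
x_je_S=\begin{cases}e_{S\cup\{j\}}&j>\max S,\\ e_{S\setminus\{j\}}&j=\max S,\\ 0&j<\max S.\end{cases}
\end{equation}
In particular, every moment is $0$ or $1$.

Given a model, let $U_j=\sgn(X_j)$, with the convention $\sgn(0)=1$. This is a self-adjoint unitary. For $S=\{s_1<\dots<s_r\}$ we put
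\[
v_S=X_{s_r}\cdots X_{s_1}\xi,\qquad u_S=U_{s_r}\cdots U_{s_1}\xi.
\]
In the exact model \eqref{eq-x} we have $v_S=e_S$. For a random vector we write $\|v\|_2=(\E\|v\|^2)^{1/2}$.

We will use the following construction twice. Let $W_1,\dots,W_q\in M_D(\C)$ be random unitaries, and let $I_1<\dots<I_n$ be disjoint intervals of length $L$ in $[q]$. Starting from $\rho_0=\xi\xi^*$, define
\begin{equation}\label{eq-tower}
\sigma_i=W_i\rho_{r-1}W_i^*\quad(i\in I_r),\qquad\rho_r=\frac1L\sum_{i\in I_r}\sigma_i.
\end{equation}
For $i\in I_r$, the matrix $\sigma_i$ is an average of projections onto vectors $W_iW_{s_{r-1}}\cdots W_{s_1}\xi$ with $s_l\in I_l$. Since $H(\sigma_i)=H(\rho_{r-1})$, we have
\begin{equation}\label{eq-sum}
\log D\geq H(\rho_n)=\sum_{r=1}^n\chi\big((\sigma_i)_{i\in I_r}\big).
\end{equation}

\subsection{Moments of all degrees}

When all moments are prescribed, the best way to shrink \eqref{eq-x} is, up to rounding, to drop tensor legs at random.

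\begin{thm}\label{thm-all}
Let $0\leq\ep\leq1/2$, $1\leq K\leq\infty$ and $\theta=(1-2\ep)/(1-\ep)$. Then
\[
2^{\theta(q-1)}\leq D(q,\infty,\ep,K)\leq2^{\lceil\theta(q-1)\rceil}.
\]
Moreover, there is a nonrandom $(\infty,\ep,1)$-model of size at most $2q\cdot2^{\lceil\theta(q-1)\rceil}$.
\end{thm}

\begin{proof}
We begin with the construction. Let $x_j^{(l)}$ be the $l$-th tensor factor of $x_j$. Then $\varphi(w)=\prod_l\varphi_l(w)$, where $\varphi_l(w)=\eta(w(x^{(l)}))\in\{0,1\}$. Put $r=\lceil\theta(q-1)\rceil$. Choose independently a uniform cyclic interval $R$ of length $r$ in $\{2,\dots,q\}$, a uniform sign $\nu$, and a variable $b\in\{0,1\}$ of mean $1-\ep$. On $(\C^2)^{\otimes r}$, with the state $\eta^{\otimes r}$, define
\[
X_1=b\nu\bigotimes_{l\in R}x_1^{(l)},\qquad X_j=b\bigotimes_{l\in R}x_j^{(l)}\quad(j\geq2).
\]
Averaging over $\nu$ reproduces the first leg. So, for a nonempty word,
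\[
\psi(w)=(1-\ep)\,\varphi_1(w)\,\E\prod_{l\in R}\varphi_l(w).
\]
If $\varphi(w)=1$, this equals $1-\ep$. Otherwise some $\varphi_l(w)$ vanishes. Each $l\geq2$ lies in $R$ with probability at least $\theta$, so in that case $0\leq\psi(w)\leq(1-\ep)(1-\theta)=\ep$. This proves the upper bound. The random tuple takes at most $2q$ values. Their direct sum is a nonrandom model with the same moments, if we weight the unit vectors by the square roots of the probabilities.

For the lower bound, take any $(\infty,\ep,\infty)$-model of size $D$.

\emph{Step 1: reduction to contractions.} We have $\E\|X_j^nw(X)\xi\|^2\leq2$ for all $j$, $n$ and $w$. By Fatou's lemma, almost surely no vector $w(X)\xi$ has a component in an eigenspace of $X_j$ with eigenvalue outside $[-1,1]$. Replacing these eigenvalues by $0$ changes none of the vectors $w(X)\xi$. Hence we may assume $\|X_j\|\leq1$.

\emph{Step 2: reduction to one-sided error.} We use the averaging argument of Alaoglu and Birkhoff \cite{AB}. Let $\cM$ be the set of words with $\varphi(w)=1$, that is, with $w(x)e_\emptyset=e_\emptyset$. It is closed under concatenation, and $\varphi(m^*wm')=\varphi(w)$ for $m,m'\in\cM$. In the Hilbert space of square integrable random vectors, let $C$ be the closed convex hull of $\{m(X)\xi:m\in\cM\}$. By convexity and continuity, every $\zeta\in C$ satisfies
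\[
|\E\langle w(X)\zeta,\zeta\rangle-\varphi(w)|\leq\ep\qquad\text{for all }w.
\]
The empty word gives $\|\zeta\|_2^2\geq1-\ep$. Now let $\zeta$ be the unique element of $C$ of least norm. For $m\in\cM$, the contraction $m(X)$ maps $C$ into itself, so $m(X)\zeta=\zeta$. Change the probability measure by the density $\|\zeta\|^2/\|\zeta\|_2^2$ and replace $\xi$ by $\zeta/\|\zeta\|$. We obtain a model of size $D$ by contractions such that
\begin{equation}\label{eq-onesided}
w(X)\xi=\xi\ \text{ a.s.\ if }\varphi(w)=1,\qquad|\psi(w)|\leq\frac\ep{1-\ep}=1-\theta\ \text{ if }\varphi(w)=0.
\end{equation}

\emph{Step 3: growth of entropy.} Let $P_j$ be the projection onto $\ker(X_j^2-1)$, so that $P_j\leq X_j^2$. For $S\subset[j]$, \eqref{eq-action} and \eqref{eq-onesided} give $\|v_S\|=\|X_jv_S\|=1$ almost surely. As $X_j$ is a contraction, it follows that $P_jv_S=v_S$ and $X_jv_S=U_jv_S$. Therefore the density matrices $\rho_j=2^{-j}\sum_{S\subset[j]}v_Sv_S^*$ satisfy
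\[
P_j\rho_j=\rho_j,\qquad\rho_j=\tfrac12(\rho_{j-1}+U_j\rho_{j-1}U_j).
\]
For $j\geq2$ and $S\subset[j-1]$ we have $x_{j-1}e_{S\cup\{j\}}=0$. By \eqref{eq-onesided},
\[
\E\,\Tr(P_{j-1}U_j\rho_{j-1}U_j)\leq2^{1-j}\sum_{S\subset[j-1]}\E\|X_{j-1}v_{S\cup\{j\}}\|^2\leq1-\theta.
\]
Theorem \ref{thm-symmetry} now gives $\E H(\rho_j)\geq\E H(\rho_{j-1})+\theta$ for $2\leq j\leq q$. Thus $\log D\geq\E H(\rho_q)\geq\theta(q-1)$.
\end{proof}

\subsection{Moments of bounded degree}

In this subsection and the next two, we fix an integer $d\geq4$ and $K\in[1,\infty]$. We put
\[
k=\lfloor d/2\rfloor,\qquad\alpha=k-2+K^{-2}.
\]

\begin{thm}\label{thm-bounded}
If $\ep_q\to0$ and $\ep_q=q^{-o(1)}$, then
\[
D(q,d,\ep_q,K)=q^{\alpha+o(1)}\qquad(q\to\infty).
\]
The size $q^{\alpha+o(1)}$ is also attained by nonrandom models.
\end{thm}

We first prove the lower bound, in a non-asymptotic form.

\begin{prop}\label{prop-lower}
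For $0\leq\ep\leq1$ and integers $B\geq2$ and $q\geq kB$, we have
\[
D(q,d,\ep,K)\geq\Big(\frac q{kB}\Big)^{\alpha-6k^2B\sqrt\ep-k/\log B}.
\]
\end{prop}

\begin{proof}
Take a $(d,\ep,K)$-model of size $D$. Expanding the squares into moments of length at most $2k$ and comparing with \eqref{eq-action}, we find
\begin{align}
\big|\,\|X_jv_S\|_2^2-\one_{j\geq\max S}\big|&\leq\ep&&\text{if }|S|\leq k-1,\label{eq-two}\\
\|(X_j^2-1)v_S\|_2^2&\leq4\ep&&\text{if }|S|\leq k-2\text{ and }j\geq\max S.\label{eq-four}
\end{align}
For $j>\max S$ we have $v_{S\cup\{j\}}-u_{S\cup\{j\}}=(X_j-U_j)v_S+U_j(v_S-u_S)$. Since $|s-\sgn(s)|\leq|s^2-1|$ for real $s$, induction and \eqref{eq-four} give
\begin{equation}\label{eq-uv}
\|u_S-v_S\|_2\leq2|S|\sqrt\ep\qquad\text{if }|S|\leq k-1.
\end{equation}

Let $L$ be the largest power of $B$ not exceeding $q/k$. Apply \eqref{eq-tower} with $W_j=U_j$ and $n=k-1$. For $i\in I_r$, the state $\sigma_i$ is an average of matrices $u_Su_S^*$ with $|S|=r$ and $\max S=i$. Fix such a set $S$ and $j\in I_r$, and put $\gamma=2k\sqrt\ep$.

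If $r\leq k-2$, let $Y_j=\min(|X_j|,1)$, defined by functional calculus. For real $s$ we have $\min(|s|,1)\leq|s|$ and $0\leq1-\min(|s|,1)\leq|s^2-1|$. So \eqref{eq-two}, \eqref{eq-four} and \eqref{eq-uv} give
\[
\|Y_ju_S\|_2\leq\gamma\quad(i>j),\qquad\|Y_ju_S\|_2\geq1-\|(1-Y_j)u_S\|_2\geq1-\gamma\quad(i\leq j).
\]
If $r=k-1$, then \eqref{eq-four} is not available, and we use the norm bound instead. Let $Y_j=|X_j|/K$, which means $Y_j=0$ if $K=\infty$. By \eqref{eq-two} and \eqref{eq-uv},
\[
\|Y_ju_S\|_2\leq\gamma\quad(i>j),\qquad\|Y_ju_S\|_2\geq K^{-1}-\gamma\quad(i\leq j).
\]
By \eqref{eq-square}, Theorem \ref{thm-order}(1) applies on $I_r$ with $T_j=Y_j^2$ and $\beta=\gamma^2$. We may take $p=1-2\gamma$ for $r\leq k-2$, and $p=K^{-2}-2\gamma$ for $r=k-1$. Then \eqref{eq-sum} yields
\[
\log D\geq\Big(\alpha-(k-1)\Big(2\gamma+2B\gamma+\frac1{\log B}\Big)\Big)\log L\geq\Big(\alpha-6k^2B\sqrt\ep-\frac k{\log B}\Big)\log L.
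\]
If the last bracket is negative, the claim is trivial. Otherwise it follows from $L\geq q/(kB)$.
\end{proof}

\subsection{A graph model with the optimal exponent}

We now assume $K<\infty$. The idea is to record only a fraction $K^{-2}$ of the digits of one index. A comparison with this index can then be made with probability about $K^{-2}$, and we compensate by giving it a weight close to $K$.

\begin{lem}\label{lem-hash}
Let $m,t\geq1$ be integers. There are a set $F$ with $|F|\leq(2m)^tq^{K^{-2}+1/t}$, random elements $a_1,\dots,a_q\in F$, and random functions $f_1,\dots,f_q\colon F\to[0,K]$ such that
\[
\big|\E f_j(a_i)^2-\one_{i<j}\big|\leq K^2/m\qquad(i\neq j).
\]
\end{lem}

\begin{proof}
Put $B=\lceil q^{1/t}\rceil$ and $r=\lceil t/K^2\rceil\leq t$. Let $i_1,\dots,i_t$ be the digits of $i-1$ in base $B$, the most significant first. Choose independently a uniform subset $R\subset[t]$ of size $r$ and a uniform function $g$ from digit strings of length at most $t$ to $[m]$. Define
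\[
a_i=\Big(\big(g(i_1\cdots i_l)\big)_{l\in[t]},\ (i_l)_{l\in R}\Big)\in F:=[m]^t\times\{0,\dots,B-1\}^r.
\]
The bound on $|F|$ follows from $B\leq2q^{1/t}$ and $r\leq t/K^2+1$.

To define $f_j(a)$, find the first $l$ at which the first component of $a$ differs from $g(j_1\cdots j_l)$. Set $f_j(a)=\sqrt{t/r}\leq K$ if this $l$ exists, belongs to $R$, and the digit that $a$ records at position $l$ is smaller than $j_l$. Set $f_j(a)=0$ otherwise.

Let $i\neq j$, and let $l$ be the first position with $i_l\neq j_l$. With probability $1-1/m$ we have $g(i_1\cdots i_l)\neq g(j_1\cdots j_l)$. For such $g$, we have $f_j(a_i)^2=(t/r)\one_{l\in R}\one_{i<j}$, whose mean over $R$ is $\one_{i<j}$. For the other $g$, both $f_j(a_i)^2$ and $\one_{i<j}$ lie in $[0,K^2]$.
\end{proof}

\begin{prop}\label{prop-upper}
Let $K<\infty$, $0<\ep\leq1$ and $m=\lceil K^2d^2/\ep\rceil$. For every integer $t\geq1$,
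\[
D(q,d,\ep,K)\leq3(2m)^{t+2}(q+1)^{\alpha+1/t}.
\]
There is a nonrandom $(d,2\ep,K)$-model whose size is at most $\lceil K^4d\ep^{-2}\ln(q+1)\rceil$ times this bound.
\end{prop}

\begin{proof}
Take the data of Lemma \ref{lem-hash} and an independent uniform colouring $c\colon[q]\to[m]$. We define a graph whose vertices are
\begin{itemize}
\item the sets $S\subset[q]$ with $|S|\leq k-2$, at level $|S|$;
\item the triples $(S,a,c_1)$ with $|S|=k-2$, $a\in F$ and $c_1\in[m]$, at level $k-1$;
\item the quadruples $(S,a,c_1,c_2)$, where in addition $c_2\in[m]$, at level $k$.
\end{itemize}
There are at most $3(q+1)^{k-2}m^2|F|$ vertices, which is within the stated bound. The edges with label $j$ are as follows.
\begin{center}
\begin{tabular}{|l|l|c|}
\hline
edge&condition&weight\\ \hline
$S\sim S\cup\{j\}$&$|S|\leq k-3$, $j>\max S$&$1$\\ \hline
$S\sim(S,a_j,c(j))$&$|S|=k-2$, $j>\max S$&$1$\\ \hline
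$(S,a,c_1)\sim(S,a,c_1,c(j))$&$c_1\neq c(j)$&$f_j(a)$\\ \hline
\end{tabular}
\end{center}
They form a matching. Indeed, each vertex has at most one $j$-edge going up and at most one going down. A set $S$ has the former only if $j>\max S$, and the latter only if $j=\max S$. A triple has the former only if $c_1\neq c(j)$, and the latter only if $c_1=c(j)$. So the weighted adjacency matrix $X_j$ of the $j$-edges has norm at most $K$. We take $\xi=e_\emptyset$.

Fix a word $w$ of length at most $d$. Its letters determine at most one walk from $\emptyset$. The number $\langle w(X)\xi,\xi\rangle$ is the product of the weights along this walk if the walk exists and is closed, and is $0$ otherwise. A closed walk of length at most $2k+1$ which reaches level $k$ goes straight up and straight down. Hence at most two of its steps have a weight other than $1$, and
\begin{equation}\label{eq-range}
0\leq\langle w(X)\xi,\xi\rangle\leq K^2.
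\end{equation}

Let $\Lambda$ be the set of letters of $w$. With probability at least $1-\binom d2/m$, the colouring is injective on $\Lambda$. Suppose that it is, and keep only the edges with labels in $\Lambda$. Identify $(S,a_i,c(i))$ with $S\cup\{i\}$ for $i\in\Lambda$, $i>\max S$. Up to level $k-1$, the component of $\emptyset$ is then the tree of subsets of $\Lambda$ described by \eqref{eq-action}. In addition, a set of size $k-1$ with maximum $i$ carries one pendant edge for each $j\in\Lambda\setminus\{i\}$, with label $j$ and weight $f_j(a_i)$. Up to level $k$, the exact model \eqref{eq-action} is the same tree with the pendant weights $\one_{i<j}$.

On this event, therefore, $\langle w(X)\xi,\xi\rangle$ equals a variable $Z_w\in[0,K^2]$ which does not depend on $c$. Either $Z_w=\varphi(w)$, or there are $i\neq j$, determined by $w$, with $Z_w=f_j(a_i)^2$ and $\varphi(w)=\one_{i<j}$. By \eqref{eq-range} and Lemma \ref{lem-hash},
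\[
|\psi(w)-\varphi(w)|\leq\binom d2\frac{K^2}m+\frac{K^2}m\leq\ep.
\]

We remove the randomness by sampling, as in Newman's theorem \cite{Newman}. Take the direct sum of $n=\lceil K^4d\ep^{-2}\ln(q+1)\rceil$ independent copies, with the vector $n^{-1/2}(\xi,\dots,\xi)$. By \eqref{eq-range} and Hoeffding's inequality, the moment of a given word deviates from $\psi(w)$ by more than $\ep$ with probability at most $2e^{-2n\ep^2/K^4}\leq2(q+1)^{-2d}$. There are at most $(q+1)^d$ words, so some realization is a $(d,2\ep,K)$-model.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-bounded}]
For each fixed $B$, Proposition \ref{prop-lower} gives $\liminf\log D/\log q\geq\alpha-k/\log B$. Let $B\to\infty$. If $K<\infty$, Proposition \ref{prop-upper} with $\ep=\ep_q/2$ gives nonrandom models of size at most $q^{\alpha+1/t+o(1)}$ for each fixed $t$. Let $t\to\infty$. For $K=\infty$, use the upper bound for every finite $K$.
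\end{proof}

\begin{rem}
For a fixed small $\ep>0$, take $B=\lceil\ep^{-1/4}\rceil$. The two propositions show that every limit point of $\log D(q,d,\ep,K)/\log q$ lies between $\alpha-O_d(1/\log(1/\ep))$ and $\alpha$. We do not determine the exact exponent when both $d$ and $\ep$ are fixed.
\end{rem}

\subsection{Cyclic monotone independence}

The matrices \eqref{eq-x} are also cyclic monotone independent, in the sense of \cite{AHL}, for the state $\varphi$ and the non-normalized trace. As in \cite{CHS2018,CLS}, we consider this trace on the ideal generated by the first algebra, here by $x_1$. No state is prescribed on the model in the next theorem.

\begin{thm}\label{thm-cyclic}
Let $\ep_q\to0$ and $\ep_q=q^{-o(1)}$. The least size of Hermitian random matrices $X_1,\dots,X_q$ of norm at most $K$ such that
\[
|\E\,\Tr\,w(X)-\Tr\,w(x)|\leq\ep_q
\]
for all words of length at most $d+2$ containing the letter $1$ is $q^{\alpha+o(1)}$. The same holds for nonrandom matrices.
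\end{thm}

\begin{proof}
We may assume $\ep:=\ep_q\leq1$. The matrix $x_1^2$ is the projection onto the span of $e_\emptyset$ and $e_{\{1\}}$. The unitary $J\otimes I_2^{\otimes(q-1)}$ exchanges these vectors and commutes with every $x_j$. Hence $\Tr(x_1^2w(x))=2\varphi(w)$ for all $w$. Given matrices as in the statement, put
\[
\psi(w)=\frac{\E\,\Tr(X_1^2w(X))}{\E\,\Tr(X_1^2)}.
\]
These are the moments of a model of the same size: weight the probability measure by $\Tr(X_1^2)$ and use the density matrix $X_1^2/\Tr(X_1^2)$. For words of length at most $d$ we have $|\psi(w)-\varphi(w)|\leq2\ep/(2-\ep)\leq2\ep$. Theorem \ref{thm-bounded} gives the lower bound.

Conversely, Theorem \ref{thm-bounded} provides a nonrandom $(d,\ep/(4d),K)$-model $(X_2',\dots,X_q',\xi)$ of size $q^{\alpha+o(1)}$ for $x_2,\dots,x_q$. Let $\psi'$ denote its moments. Following \cite{CLS}, we put the first variable in a corner:
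\[
X_1=J\otimes\xi\xi^*,\qquad X_j=I_2\otimes X_j'\quad(j\geq2).
\]
Up to rotation, a word containing $1$ has the form $w=1w_11w_2\cdots1w_n$, where the $w_i$ are possibly empty words in $2,\dots,q$. Then
\[
\Tr\,w(X)=\Tr(J^n)\prod_i\psi'(w_i),\qquad\Tr\,w(x)=\Tr(J^n)\prod_i\varphi(w_i).
\]
Both vanish for odd $n$. For even $n$, the $w_i$ have total length at most $d$. The difference is then at most $2((1+\ep/(4d))^d-1)\leq\ep$.
\end{proof}

\subsection{Example}

Take $d=4$. An exact nonrandom model with a vector state has size at least $1+q+\binom q2$, because the vectors $v_S$ with $|S|\leq2$ are orthonormal. With an error as in Theorem \ref{thm-bounded}, the optimal sizes are the following.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
norm bound $K$&$1$&$\sqrt2$&$2$&$\infty$\\ \hline
least size&$q^{1+o(1)}$&$q^{1/2+o(1)}$&$q^{1/4+o(1)}$&$q^{o(1)}$\\ \hline
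\end{tabular}
\end{center}
For contractions, a power of $q$ is needed at every fixed error $\ep<1/2$. To see this, consider in $M_{D+1}(\C)$ the matrices
\[
\sigma_i=v_{\{i\}}v_{\{i\}}^*\oplus(1-\|v_{\{i\}}\|^2),\qquad T_j=X_j^2\oplus0.
\]
Then $\E\,\Tr(T_j\sigma_i)=\psi(ijji)$ is within $\ep$ of $\one_{i\leq j}$. Apply Theorem \ref{thm-order}(2), with $L$ the largest power of $2$ not exceeding $q$. It gives
\[
D(q,4,\ep,1)+1\geq(q/2)^{(1-2\ep)^2/2}.
\]
The threshold $1/2$ is sharp, since Theorem \ref{thm-all} gives a model of size $1$ at $\ep=1/2$.

\subsection{Other laws, other independences and concluding remarks}

Our exact exponents concern the Bernoulli law. For any other non-degenerate compactly supported law, and a small enough error, the exponent still grows linearly with the degree.

\begin{thm}\label{thm-general}
Let $1\leq K<\infty$, and let $\mu$ be a law on $[-K,K]$ which is not a point mass. There are $c>0$ and $d_0$, depending only on $\mu$ and $K$, with the following property. For $q\geq d\geq d_0$, every $(d,e^{-d},K)$-model for $q$ monotone independent variables with law $\mu$ has size at least $(q/d)^{cd}$.
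\end{thm}

\begin{proof}
Dividing the variables and the matrices by $K$, we may assume $K=1$. Put $m_2=\int s^2\,d\mu(s)$ and $\kappa=\int e^{\mathrm{i}s}\,d\mu(s)$. Since $\mu$ is not a point mass, $\Delta:=m_2(1-|\kappa|^2)>0$. Let $d\geq8$ and $n=\lfloor d/8\rfloor$, and let $L$ be the largest power of $2$ not exceeding $q/n$. Apply \eqref{eq-tower} with $W_j=e^{\mathrm{i}X_j}$, and put $T_j=X_j^2$. For $i,j\in I_r$, the number $\E\,\Tr(T_j\sigma_i)$ is an average of terms
\begin{equation}\label{eq-term}
\E\|X_jW_iW_{s_{r-1}}\cdots W_{s_1}\xi\|^2,\qquad s_l\in I_l.
\end{equation}
In the exact model \eqref{eq-y}, the unitaries place the function $e^{\mathrm{i}s}$ on the legs $s_1,\dots,s_{r-1},i$. There \eqref{eq-term} equals $m_2$ if $i\leq j$, and $m_2|\kappa|^2$ if $i>j$.

Expand the $2r$ exponentials in \eqref{eq-term}. The terms of total order $l$ are moments of length $l+2$, and the absolute values of their coefficients sum to $(2r)^l/l!$. Since $r\leq d/8$, the value in the given model differs from the exact value by at most
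\[
e^{-d}e^{2r}+2\sum_{l\geq d-1}\frac{(2r)^l}{l!}\leq e^{2r-d}+2e^{1-d}e^{2er}\leq7e^{-d/4}.
\]
For large $d$ this is at most $\Delta/4$. Then Theorem \ref{thm-order}(2) applies on each $I_r$ with $p-\beta=\Delta/2$, and \eqref{eq-sum} gives
\[
\log D\geq n\,\frac{\Delta^2}8\log L\geq\frac{\Delta^2}{128}\,d\log\frac qd.\qedhere
\]
\end{proof}

Reversing the indices transfers the results on monotone independence to anti-monotone independence. For the other three natural independences, identically distributed variables are \emph{exchangeable}: their joint moments are invariant under permutations of the indices. An elementary argument then gives models of bounded size.

\begin{prop}\label{prop-exch}
Let $1\leq K<\infty$, $d<\infty$, $\ep>0$ and $m=\lceil d^2K^d/\ep\rceil$. Let $(y_j)_{j\geq1}$ be an exchangeable sequence of self-adjoint elements of norm at most $K$ in a $C^*$-probability space. For every $q$, the variables $y_1,\dots,y_q$ have a $(d,\ep,K)$-model of size at most $(m+1)^{\lfloor d/2\rfloor}$.
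\end{prop}

\begin{proof}
Work in the GNS representation, with cyclic vector $\xi$. Compress $y_1,\dots,y_m$ to the span of the vectors $w(y)\xi$, where $w$ has letters in $[m]$ and length at most $\lfloor d/2\rfloor$. The compressions $Y_1,\dots,Y_m$ have norm at most $K$ and the correct moments up to degree $2\lfloor d/2\rfloor+1$. Put $X_j=Y_{c(j)}$ for a uniform colouring $c\colon[q]\to[m]$. By exchangeability, a word of length at most $d$ has the correct moment whenever $c$ is injective on its letters. The error in expectation is therefore at most $2K^d\binom d2/m\leq\ep$.
\end{proof}

\begin{rem}\label{rem-pair}
We return to the setting of \cite{CLS}: one algebra $M_n(\C)$, and orthonormal self-adjoint elements $b_0=1,b_1,\dots,b_q$ of a second algebra. Their model has size $n2^q$. Its moment computations use only the relations $EB_iB_jE=\delta_{ij}E$, where $E=E_{11}^{\otimes q}$ has rank one and $B_j$ represents $b_j$. These relations already hold on $\C^{q+1}$, with $E$ the projection onto $e_0$, $B_0$ the identity, and $B_j$ the transposition of $e_0$ and $e_j$. So size $n(q+1)$ suffices, as is implicit in \cite[Theorem 2.1]{CLS}.

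This size is also necessary for an exact nonrandom model of the cyclic monotone moments. Every positive power of $\sum_{i=0}^qb_iI_nb_i$ has weight $n(q+1)$, and a matrix with these traces has the eigenvalue $1$ with multiplicity $n(q+1)$. Thus the exponential size in \cite{CLS} can be removed for two algebras. By Theorem \ref{thm-all}, it cannot be removed from the iterated model \eqref{eq-x} as long as all moments are kept within a fixed error below $1/2$.
\end{rem}

\end{document}
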